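# What Pixel-Labeling Energies can be Approximated in Almost-Linear Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite set of labels and a finite family of non-negative priors of any order. We consider energies made of arbitrary non-negative data terms and non-negatively weighted priors from the family. Suppose that the zero sets of the priors are preserved by a conservative near-unanimity operation and by a choice function. We give a randomized algorithm that finds a labeling within a constant factor of the minimum in time $m^{1+o(1)}$, where $m$ is the size of the energy. If the family contains the Potts prior and the condition fails, then no polynomial-time algorithm achieves a constant factor, assuming the Unique Games Conjecture and P ≠ NP. Under these assumptions, such a family is therefore either inapproximable or approximable in almost-linear time, which is also the cost of one graph cut. The algorithm uses a data structure developed for fast network flow, rather than minimum cut as a black box. The approximation factor depends on the family and is large.

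## 1 Introduction and summary of results

Graph cuts became a standard tool in vision because they are fast and come with guarantees. Kolmogorov and Zabih [19] asked which energies they can minimize, and answered the question for binary variables and terms of order at most three. They also showed that the metric condition in the expansion move algorithm [5] cannot be removed by a better graph construction.

With more labels, exact minimization is rarely possible. The exactly solvable families with arbitrary data terms are classified in [20], and the Potts model on three labels is already NP-hard. The realistic guarantee is a constant factor. This suggests a broader version of the question of [19]: which energies can be minimized to within a constant factor at the speed of a graph cut? Since a minimum cut can be computed in almost-linear time [7], the question has a precise meaning.

Priors that vanish only on constant labelings are comparable to the Potts prior, and for them a constant factor follows from [5, 18]. The difficulty lies with priors that vanish on other configurations too, such as those expressing order, adjacency, exclusion or coverage. For two labels their approximability is described in [17].

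For more labels the closest work is that of Dalmau, Krokhin and Manokaran [10]. They showed that a near-unanimity operation is necessary. They also showed that the standard linear program has a bounded gap exactly when it admits a Lipschitz rounding, and they built such roundings in special cases. By a result of Ene, Vondrák and Wu [13], this linear program is optimal under the Unique Games Conjecture when the Potts prior is present. The related problem with hard constraints and only unary costs is studied in [12, 22].

The algorithms of [10] start by solving a general linear program. We show that, in the presence of arbitrary data terms, this step is never needed.

### 1.1 Summary of results

Let $\mathcal L$ be a set of $d\ge2$ labels. A *prior* is a function $V:\mathcal L^k\to\mathbb Q_{\ge0}$, and $\mathcal V$ is a fixed finite family of priors. An *energy over* $\mathcal V$ is a function

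$$E(x)=\sum_v D_v(x_v)+\sum_e w_e\,V_e(x_{e(1)},\dots,x_{e(k_e)}),\tag{1}$$

with $V_e\in\mathcal V$. The data terms $D_v\ge0$, the weights $w_e\ge0$ and the scopes $e(1),\dots,e(k_e)$ are arbitrary. We write $m$ for the number of variables plus the number of terms. Arithmetic on input numbers has unit cost. All constants may depend on $\mathcal L$ and $\mathcal V$.

We define a condition on the zero sets of the priors, called *coherence*.

- If $\mathcal V$ is coherent, a randomized algorithm minimizes (1) to within a constant factor in time $m^{1+o(1)}$.
- If $\mathcal V$ contains the Potts prior and is not coherent, no polynomial-time algorithm gives a constant factor, assuming the Unique Games Conjecture and P ≠ NP.

The first statement is the main result. The second follows from known hardness theorems and a short lemma on tournaments.

The algorithm replaces the probability distributions of the standard relaxation by subadditive set functions. We prove that this weaker relaxation can be solved to sufficient accuracy by pushing flow around cycles in a graph of size $O(m)$. We then prove that it can still be rounded with a constant loss, in polylogarithmic time per variable.

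### 1.2 Organization

Section 2 states the result on flows that we use. Section 3 defines the relaxation.Section 4 contains the main theorems and examples, and section 5 reduces the algorithm to its two components. The remaining proofs are in section 6. The appendix summarizes the algorithm.

## 2 Overview of the flow machinery

Consider a directed graph with $M$ nodes and arcs in total. A *circulation* assigns to each arc a real number, of either sign, so that flow is conserved at every node. Each arc $a$ has a length $l_a>0$ and a gradient $g_a$, both given with $O(\log M)$ bits. We write $\|\Delta\|=\sum_a l_a|\Delta_a|$.

The following is the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [8].

**Theorem 2.1 (cycle structure [8])** *There are a number $\kappa=M^{-o(1)}$ and a deterministic data structure with the following properties. Given parameters $\alpha,\eta,\omega\le1$ that are at least $M^{-o(1)}$, it maintains a circulation $f$, initially zero, under two operations.*

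- *An* update *changes the length and gradient of one arc.*
- *A* step *either certifies that $\langle g,\Delta\rangle\ge-\alpha\|\Delta\|$ for all circulations $\Delta$, or adds to $f$ a circulation with $\langle g,\Delta\rangle=-\omega$ and $\|\Delta\|\le\omega/(\kappa\alpha)$.*

*Each step also reports some arcs together with their flows. If the length of an arc is changed only immediately after its reports, then its flow always lies within $\eta/l_a$ of the last reported value (initially zero). Any $t$ operations, including the reports, take time $(M+t)M^{o(1)}$.*

## 3 Representing energy functions with prices

Up to a constant factor, a prior is determined by its *zero set* $\{s:V(s)=0\}$. A prior with an empty zero set varies only by a constant factor and can be ignored. A data term is a weighted sum of terms with zero sets $\mathcal L\setminus\{a\}$. So it suffices to minimize

$$\sum_e w_e\,[\,(x_{e(1)},\dots,x_{e(k_e)})\notin R_e\,],\tag{2}$$

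where $\emptyset\ne R_e\subsetneq\mathcal L^{k_e}$ and $w_e>0$. We write OPT for the minimum of (2).

**Definition 3.1** *A* price function *on a finite set $R$ is a monotone function $z:2^R\to[0,1]$ with $z(\emptyset)=0$, $z(R)=1$ and $z(S\cup S')\le z(S)+z(S')$. If $R\subseteq\mathcal L^k$, the $i$-th* marginal *of $z$ is the price function $B\mapsto z(\{s\in R:s_i\in B\})$ on $\mathcal L$.*

One may think of $z(S)$ as the price of ruling out all configurations in $S$. Let $\mathcal P$ be the set of price functions on $\mathcal L$, with distance $|p-q|=\max_B|p(B)-q(B)|$. We abbreviate $p(\{a\})$ to $p(a)$. The *support* of $p$ is $\{a:p(a)>0\}$, and $p(B)$ depends only on the part of $B$ in the support.

**Definition 3.2** *A* pricing *of (2) consists of a price function $p_v\in\mathcal P$ for each variable and a price function $z_e$ on $\mathcal L^{k_e}$ for each term, such that the $i$-th marginal of $z_e$ is $p_{e(i)}$. Its* cost *is $\sum_e w_e\,z_e(\mathcal L^{k_e}\setminus R_e)$.*

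The standard linear program is the special case in which all price functions are additive.

## 4 Coherent families

An operation $g:\mathcal L^n\to\mathcal L$ *preserves* a relation $R$ if applying it coordinatewise to any $n$ tuples of $R$ gives a tuple of $R$. It is *conservative* if it always returns one of its arguments. It is a *near-unanimity* operation if $n\ge3$ and it returns $c$ whenever all but at most one of its arguments equal $c$.

A *choice function* $h$ picks a label $h(B)\in B$ from every nonempty $B\subseteq\mathcal L$. It *preserves* $R\subseteq\mathcal L^k$ if $(h(Q_1),\dots,h(Q_k))\in R$ for every nonempty $Q\subseteq R$, where $Q_i$ is the $i$-th projection of $Q$. These are the conservative case of the set functions of [11, 14].

**Definition 4.1** *The family $\mathcal V$ is* coherent *if some conservative near-unanimity operation and some choice function preserve the zero sets of all its priors.*

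**Theorem 4.2 (almost-linear time)** *Let $\mathcal V$ be coherent. There are a constant $C$ and a randomized algorithm that, given an energy $E$ over $\mathcal V$, runs in time $m^{1+o(1)}$ and with probability at least $1-1/m$ returns a labeling $x$ with $E(x)\le C\min E$.*

**Theorem 4.3 (hardness)** *Let $\mathcal V$ contain the Potts prior $[x\ne y]$, and suppose that it is not coherent. If the Unique Games Conjecture holds and P ≠ NP, then no polynomial-time algorithm minimizes all energies over $\mathcal V$ to within a constant factor.*

### 4.1 Examples

Order the labels, let $h=\max$, and let $g$ return the second largest of $r+1$ arguments, where $r\ge2$. These operations preserve the following zero sets:

- the constant tuples, which covers all metrics and semimetrics and their higher-order analogues;
- conjunctions of conditions $x\le s(y)$ with $s$ nondecreasing, such as $x\le y$ and $|x-y|\le1$;
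- coverage conditions $(x_1\ge a_1)\vee\dots\vee(x_r\ge a_r)$.

Any finite mixture of such priors is coherent, whatever their nonzero values.

Neither $[x=y=0]$ nor $[x=y]$ on two labels is regular in the sense of [19]. The first is coherent. The second is not, since a choice function maps $\{(0,1),(1,0)\}$ to a constant pair.

The second-order prior $|x-2y+z|$ on $\{0,1,2\}$ is not coherent either. A choice function maps $\{(0,1,2),(2,1,0)\}$ to $(0,1,0)$ or $(2,1,2)$.

## 5 The construction

The first component does not need coherence.

**Theorem 5.1 (pricing)** *Suppose the weights in (2) are positive integers of size $m^{O(1)}$, and $\mathrm{OPT}\ge1$. A pricing of cost at most $128\,\mathrm{OPT}$, with numbers of $O(\log m)$ bits, can be found deterministically in time $m^{1+o(1)}$.*

For the second component, fix a conservative near-unanimity operation $g$ of arity $r+1$ and a choice function $h$. Call a relation *closed* if both preserve it. Equality and all unary relations are closed, and so are joins and projections of closed relations.

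**Definition 5.2** *A tuple $(p_1,\dots,p_k)\in\mathcal P^k$* fits *a relation $R$ if it is the tuple of marginals of some price function on $R$. A map $\phi:\mathcal P\to\mathcal L$ is* sound *if $(\phi(p_1),\dots,\phi(p_k))\in R$ whenever $R$ is closed and $(p_1,\dots,p_k)$ fits $R$.*

**Theorem 5.3 (rounding)** *There is a constant $C_0$, depending only on $g$ and $h$, with the following property. For every $\delta_0\in(0,1/2]$ there is a random sound map $\Psi$ such that*

$$\Pr[\Psi(p)\ne\Psi(q)]\le C_0\max(|p-q|,\delta_0)\qquad\text{for all }p,q\in\mathcal P.$$

*It is determined by $O(\log(1/\delta_0))$ random bits. It can be evaluated in time polynomial in $\log(1/\delta_0)$ and the bit length of its argument.*

**Proof of theorem 4.2.** Take $g$ and $h$ from definition 4.1, so that every $R_e$ is closed.

Assume first the hypotheses of theorem 5.1, and let $W=\sum_e w_e$. Compute a pricing, draw $\Psi$ with $\delta_0=1/(2W)$, and set $x_v=\Psi(p_v)$.

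Let $\delta_e=z_e(\mathcal L^{k_e}\setminus R_e)$. If $\delta_e<1$, restricting $z_e$ to $R_e$ (lemma 6.2) gives a tuple that fits $R_e$ and lies coordinatewise within $\delta_e$ of $(p_{e(i)})_i$. By soundness, term $e$ is violated with probability at most $k_eC_0(\delta_e+\delta_0)$. We may take $C_0\ge1$, so this bound also holds when $\delta_e=1$. Hence the expected cost is at most $C_1\mathrm{OPT}$ for a constant $C_1$. With probability at least $1-1/m$, the best of $O(\log m)$ draws costs at most $2C_1\mathrm{OPT}$.

Now let the weights be arbitrary. Arc consistency decides in linear time whether a set of terms can all be satisfied: if no list of labels becomes empty, applying $h$ to the lists gives a solution [11, 14]. This settles the case $\mathrm{OPT}=0$.

Otherwise, find by binary search the largest weight $w^*$ such that the terms of weight at least $w^*$ cannot all be satisfied. Writing $m$ now for the size of (2), we have $w^*\le\mathrm{OPT}\le mw^*$. Replace each weight by

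$$\min\bigl(\lceil mw_e/w^*\rceil,\ \lceil4C_1m^2\rceil+1\bigr).$$

The new optimum is at least 1, and at most $2m\,\mathrm{OPT}/w^*\le2m^2$. A labeling within a factor $2C_1$ of it violates no term whose weight was capped. Its original cost is therefore at most $4C_1\mathrm{OPT}$. ∎

## 6 Proofs

Section 6.1 proves the pricing theorem. Sections 6.2–6.5 prove the rounding theorem, and section 6.6 proves the hardness theorem.

### 6.1 Proof of the pricing theorem

We reduce a potential along cycles, following [7, 8]. Here some constraints tie together the flows on different arcs. We enforce them by high powers of ratios, in the spirit of packing and covering algorithms [25].

**Facts and rules.** The *facts* are the pairs $(v,B)$ with $\emptyset\ne B\subseteq\mathcal L$, the pairs $(e,S)$ with $\emptyset\ne S\subseteq\mathcal L^{k_e}$, and a contradiction $\bot$. A pair asserts that its variable or term avoids the given set. Each term supplies an *axiom* $(e,\mathcal L^{k_e}\setminus R_e)$. The rules are as follows.

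- At each variable or term, a set implies its nonempty subsets, and two sets together imply their union.
- The facts $(e(i),B)$ and $(e,\{s:s_i\in B\})$ imply each other.
- Each fact $(v,\mathcal L)$ implies $\bot$.

Give the axioms lengths $\ell_e\ge0$. The length of a derivation tree is the sum of the lengths of its leaves. Let $\pi(u)\in[0,\infty]$ be the least length of a derivation of the fact $u$. Knuth's generalization of Dijkstra's algorithm [21] computes $\pi$ in time $O(m\log m)$.

If $\pi(\bot)\ge1/4$, the rules say precisely that $\min(1,4\pi)$ is a pricing. Its cost is at most $4\sum_e w_e\ell_e$. So we need only find suitable lengths.

**The graph.** There is a node for each fact, and a source $s$. We add:

- an arc from $s$ to each axiom;
- an arc $u\to u''$ for each rule with one premise $u$ and conclusion $u''$;
- for each ordered pair of premises $(u,u')$ with conclusion $u''$, a *main* arc $u\to u''$ and a *side* arc $u'\to s$;
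- a return arc $o$ from $\bot$ to $s$.

Let $M=O(m)$ be the number of nodes and arcs, and let $W=\sum_e w_e$.

**Lemma 6.1** *Given an integer $F$ with $1\le F\le8W$, we can in time $M^{1+o(1)}$ either establish that $F\le4\,\mathrm{OPT}$ or find a pricing of cost at most $16F$.*

The theorem follows by trying $F=1,2,4,\dots$. Since $1\le\mathrm{OPT}\le W$, the first $F$ that yields a pricing satisfies $F\le8\,\mathrm{OPT}$.

**Proof of the lemma.** Give each axiom arc the weight of its term. Give every other arc except $o$ the weight $U=16FWM$. For a circulation $f$ define

$$y_o=f_o+F,\qquad y_b=f_b+2\ \text{ on side arcs},\qquad y_a=f_a+1\ \text{ on the remaining arcs}.$$

Choose $\varepsilon=\Theta(1/\log M)$ with $\varepsilon\le1/2$ so that $\beta=(1+\varepsilon)/(1-\varepsilon)$ satisfies $\beta^{2\log_2W+1}\le2$.

We use three kinds of *ratios*:

- $\rho_a=Fy_a/(w_ay_o)$ for each arc $a\ne o$;
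- $(1+\varepsilon)y_a/y_b$ for each main arc $a$ with side arc $b$;
- $1/y_a$ for each arc $a$.

All of them are at most 1 when $f=0$. For an integer $\nu\ge2$, define

$$\Phi(y)=\sum_{\text{ratios }\rho}\rho^\nu-\sum_{a\ne o}\log y_a-M\log y_o.$$

Initially $\Phi\le3M$. We will decrease $\Phi$ in small steps, and stop as soon as $y_o$ is seen to be at least $2(F+3M)$. In particular $y_o=M^{O(1)}$ throughout.

For $a\ne o$ we have $\log y_a=\log\rho_a+\log(w_ay_o/F)\le\rho_a^\nu/2+O(\log M)$. Therefore

$$\Phi\ge\tfrac12\sum_\rho\rho^\nu-O(M\log M),\tag{3}$$

with a constant independent of $\nu$. So we can choose $\nu=O(\log^2M)$ such that every ratio stays at most $1+\varepsilon$, and such that $\nu(1-\varepsilon)^{\nu-1}\le1$. The first property gives $1/2\le y_a\le M^{O(1)}$. The second gives

$$\nu\rho^{\nu-1}\le\frac{1+\nu\rho^\nu}{1-\varepsilon}\qquad\text{for all }\rho\ge0,\tag{4}$$

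by considering $\rho\ge1-\varepsilon$ and $\rho<1-\varepsilon$ separately.

Write $\partial\Phi/\partial y_a=(P_a-N_a)/y_a$. Here $P_a$ is the sum of $\nu\rho^\nu$ over the ratios with $y_a$ in the numerator. The quantity $N_a$ is the corresponding sum for denominators, plus 1 if $a\ne o$ and plus $M$ if $a=o$.

*The iteration.* We store an approximation $\bar y$ of $y$, and a bar denotes evaluation at $\bar y$. In the cycle structure we use

$$g_a=(\bar P_a-\bar N_a)/\bar y_a,\qquad l_a=(\bar P_a+\bar N_a)/\bar y_a.$$

In series with each arc we put a *sensor* arc with gradient 0 and length $1/\bar y_a\le l_a$. When a sensor is reported and $|y_a-\bar y_a|\ge\eta\bar y_a$, we *refresh* $a$: we set $\bar y_a=y_a$ and update all affected entries. Thus $|y_a-\bar y_a|\le2\eta\bar y_a$ between steps. The stopping test is made whenever the sensor of $o$ is reported.

Take $\alpha=\varepsilon/4$, $\eta=c\kappa\alpha/\nu$ with a small constant $c$, and $\omega=\kappa\alpha\eta$. We pass $g_a$ and $l_a$ to the structure rounded up by at most $\eta l_a$, so $O(\log M)$ bits suffice.

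A step satisfies $\sum_a l_a|\Delta_a|\le\eta$, so during it $y$ stays within a factor $1\pm3\eta$ of $\bar y$. Each summand of $\partial\Phi/\partial y_a$ is a monomial whose exponents have total absolute value $O(\nu)$. The true derivative therefore differs from the stored gradient by $O(\nu\eta)l_a$. Hence the step decreases $\Phi$ by at least $\omega-O(\nu\eta^2)\ge\omega/2$. By (3), the number of steps is $t=M^{1+o(1)}$.

The sum of $\sum_a l_a|\Delta_a|$ over all steps is at most $t\eta$. Each refresh accounts for at least $\eta$ of this sum. A refresh of $o$ accounts for at least $M\eta$, since $l_o\ge M/\bar y_o$. Refreshing $o$ causes $O(M)$ updates, and refreshing another arc causes $O(1)$. So there are $O(t)$ updates, and the total time is $M^{1+o(1)}$.

*First outcome: $y_o\ge2(F+3M)$.* The bound on the ratios gives $f_a\ge-2$ on arcs other than $o$. It also gives $f_a\le f_b+1$ for a main arc $a$ with side arc $b$, and $f_a\le2w_ay_o/F$ on axiom arcs.

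Take an optimal labeling. Let $\zeta(u)$ be 1 if the fact $u$ is false for it and 0 otherwise, with $\zeta(\bot)=1$ and $\zeta(s)=0$. By conservation,

$$\sum_a f_a\bigl(\zeta(\text{head of }a)-\zeta(\text{tail of }a)\bigr)=0.$$

The return arc contributes $F-y_o$. The axiom arcs contribute at most $2y_o\mathrm{OPT}/F$ in total. A one-premise arc contributes at most 2. A main arc and its side arc together contribute

$$f_a\bigl(\zeta(u'')-\zeta(u)-\zeta(u')\bigr)+(f_a-f_b)\zeta(u')\le5.$$

So $y_o\le F+3M+2y_o\mathrm{OPT}/F$, which gives $F\le4\,\mathrm{OPT}$.

*Second outcome: a step returns its certificate.* Allowing for the sensors and the rounding, no directed cycle is negative under the costs $g_a+\varepsilon l_a$. From now on everything is evaluated at $\bar y$, and we drop the bars. There are node potentials $\xi$ with $\xi(s)=0$ and

$$\xi(\text{head of }a)-\xi(\text{tail of }a)\le\frac{(1+\varepsilon)P_a-(1-\varepsilon)N_a}{y_a}.\tag{5}$$

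Put $Z=N_o/y_o$, and $\lambda_a=\nu\rho_a^\nu/y_a$ for $a\ne o$. Applied to $o$, (5) gives $\xi(\bot)\ge(1-\varepsilon)Z$. By (4),

$$\sum_{a\ne o}w_a\lambda_a=\frac F{y_o}\sum_{a\ne o}\nu\rho_a^{\nu-1}\le\frac{FZ}{1-\varepsilon}\le2FZ.\tag{6}$$

Along an axiom arc or a one-premise arc $a$, the potential rises by at most $(1+\varepsilon)\lambda_a$. Now let $a$ be a main arc, $b$ its side arc and $\rho$ their ratio. By (4),

$$\nu\rho^\nu/y_a=(1+\varepsilon)\nu\rho^{\nu-1}/y_b\le\beta N_b/y_b.$$

Combining this with (5) for $a$ and for $b$ gives

$$\xi(u'')\le\xi(u)+(1+\varepsilon)\lambda_a+\beta^2\bigl(\xi(u')+(1+\varepsilon)\lambda_b\bigr).\tag{7}$$

Let $\ell_e$ be $\lambda_e/Z+1/W$, rounded up to a multiple of $1/W$, where $\lambda_e$ belongs to the axiom arc of $e$. By (6), $\sum_e w_e\ell_e\le2F+2\le4F$. It remains to show that $\pi(\bot)\ge1/4$.

Consider a derivation of $\bot$. We may assume that no fact repeats on a path from the root to a leaf. If it has more than $W$ leaves, its length exceeds 1. Otherwise it has at most $WM$ nodes. At each two-premise node, use the pair of arcs whose side premise is the subtree with fewer leaves. Any path then passes through at most $\log_2W$ side premises, so (7) gives

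$$(1-\varepsilon)Z\le\xi(\bot)\le(1+\varepsilon)\beta^{2\log_2W}\sum\lambda_a.$$

The sum runs over the at most $2WM$ arc occurrences in the derivation. It is therefore at least $Z/2$. By (6), each non-axiom arc has $\lambda_a\le2FZ/U$, so these arcs contribute at most $Z/4$ in total. The axioms contribute at least $Z/4$, and the derivation has length at least $1/4$. ∎

### 6.2 Basic lemmas

A *term operation* is a composition of $g$ and the operations $(x_1,\dots,x_n)\mapsto h(\{x_1,\dots,x_n\})$. Applying a term operation pointwise to sound maps gives a sound map.

We use the theorem of Baker and Pixley [3] in two forms.

- **(BP1)** A tuple belongs to a closed relation if each of its projections to at most $r$ coordinates belongs to the corresponding projection of the relation.
- **(BP2)** Suppose values are prescribed on some inputs in $\mathcal L^n$, and any $r$ of the prescriptions can be met by a term operation. Then one term operation meets them all.

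**Lemma 6.2 (restriction)** *Let $z$ be a price function on $R$, and let $z(R\setminus Q)\le\delta<1$. Then $z^Q(S)=z(S\cap Q)/z(Q)$ is a price function supported in $Q$, and $|z^Q(S)-z(S)|\le\delta$ for all $S$.*

**Proof.** We have $z(Q)\ge1-\delta$. Both $z(S)$ and $z^Q(S)$ lie between $z(S\cap Q)$ and $z(S\cap Q)+\delta$. ∎

**Lemma 6.3 (gluing)** *Let $(p,\mathbf q)$ fit $R$ and $(p,\mathbf q')$ fit $R'$. Then $(p,\mathbf q,\mathbf q')$ fits the join $\{(a,\mathbf b,\mathbf b'):(a,\mathbf b)\in R,\ (a,\mathbf b')\in R'\}$.*

**Proof.** Let $z,z'$ be the given price functions. Say that $S\subseteq R$ and $S'\subseteq R'$ *cover* a subset of the join if each of its elements has its $R$-part in $S$ or its $R'$-part in $S'$. Define the price of a subset as the least $z(S)+z'(S')$ over its covers. This is monotone and subadditive.

It suffices to show that the preimage of any $Q\subseteq R$ has price $z(Q)$, since $R'$ is symmetric. The cover $(Q,\emptyset)$ gives the upper bound. For any cover, let $B$ be the set of first coordinates of $Q\setminus S$. Then $S'$ contains all tuples of $R'$ that start in $B$. So $z'(S')\ge p(B)\ge z(Q\setminus S)$, and $z(S)+z'(S')\ge z(Q)$. ∎

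**Lemma 6.4 (moving)** *There is an integer $H\ge1$ with the following property. Suppose $(p_1,\dots,p_k)$ fits $R$, where $k\le r$, and $q_1$ has the same support as $p_1$. Then some $(q_1,q_2,\dots,q_k)$ fits $R$ and satisfies $|q_i-p_i|\le H|q_1-p_1|$ for all $i$.*

**Proof.** The price functions on $R$ with first marginal $q_1$ form a polyhedron. It is nonempty, because it contains $S\mapsto q_1(\{s_1:s\in S\})$. The given price function violates its defining constraints by at most $|q_1-p_1|$. Apply Hoffman's error bound [16]. Its constant depends only on the constraint matrix, and only finitely many matrices occur. ∎

### 6.3 Two term operations

**Lemma 6.5** *There are $n\ge3$ and term operations $G:\mathcal L^n\to\mathcal L$ and $T:\mathcal L^n\times\mathcal L^n\to\mathcal L$ with these properties.*

- **(G1)** *$G(\mathbf x)=c$ if all but at most $2dr$ entries of $\mathbf x$ equal $c$.*
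- **(G2)** *For all labels $a,b$ there is a position $\theta(a,b)$ such that, for every other position $i$, the value $G(a,\dots,a,w,b,\dots,b)$ with $w$ in position $i$ does not depend on $w$.*
- **(T1)** *$T(\mathbf y,\mathbf x)=c$ if all entries of $\mathbf y$ equal $c$.*
- **(T2)** *$T(\mathbf y,\mathbf x)=G(\mathbf x)$ if $\mathbf x$ and $\mathbf y$ differ in at most $2d$ positions.*

**Proof.** Define an operation of arity $n_0=2r+1$ by

$$G_0(\mathbf x)=h\bigl(\{g(x_{i_0},\dots,x_{i_r}):i_0,\dots,i_r\text{ distinct}\}\bigr).$$

It is a conservative near-unanimity operation.

On a pair $\{a,b\}$ it is a threshold function. To see this, say $h(\{a,b\})=a$, and let $j\le r$ be the least number of $a$'s with which $g$ can return $a$ on this pair. With fewer than $j$ copies of $a$, the operation $G_0$ returns $b$. With at least $j$ copies, either that pattern can be formed or there are $r+1$ copies of $a$, and $G_0$ returns $a$.

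Let $\mu_j(u,x,v)=G_0(u,\dots,u,x,v,\dots,v)$, with $x$ in position $j$. Then $\mu_j(c,x,c)=c$. For $a\ne b$ there is a unique index $j(a,b)$ for which $\mu_j(a,\cdot,b)$ is the identity on $\{a,b\}$. For smaller $j$ it maps both labels to $b$, and for larger $j$ it maps both to $a$.

Divide $n$ positions into $n_0$ consecutive blocks. Block $j$ has a middle position $\theta_j$, with $2dr^2+1$ positions on either side of it. Put $\theta(a,b)=\theta_{j(a,b)}$ for $a\ne b$. For $a=b$, (G2) follows from (G1).

Prescribe the values in (G1). On the inputs of (G2) with $a\ne b$, prescribe $b$ if $i<\theta(a,b)$ and $a$ if $i>\theta(a,b)$.

Consider any $r$ prescriptions. Call a position *exceptional* if it holds a deviating entry or the entry $w$ in one of them. There are at most $2dr^2$ such positions. So each block $j$ has unexceptional positions $\theta_j^-<\theta_j<\theta_j^+$. For an input $\mathbf x$, define $G_j$, with $n_0-j$ arguments $\mathbf u$, by

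$$G_j(\mathbf u)=\mu_j\bigl(G_{j-1}(x_{\theta_j^-},\mathbf u),\ G_{j-1}(x_{\theta_j},\mathbf u),\ G_{j-1}(x_{\theta_j^+},\mathbf u)\bigr).$$

Then $G_{n_0}$ is a term operation of $\mathbf x$. We check that it meets the $r$ prescriptions.

On an input of type (G1), induction gives $G_j(c,\dots,c)=c$ for all $j$.

On an input of type (G2) with $i$ in block $j$, all other blocks are constant. Writing $\psi=\mu_j(a,\cdot,b)$, we get

$$G_{n_0}=\mu_j\bigl(\psi(x_{\theta_j^-}),\psi(x_{\theta_j}),\psi(x_{\theta_j^+})\bigr).$$

If $j\ne j(a,b)$, both outer arguments equal the prescribed value, and so does the result. If $j=j(a,b)$, then $i\ne\theta_j$, so the three arguments read $aaa$, $aab$, $abb$ or $bbb$. The result is $x_{\theta_j}$, as prescribed. By (BP2), $G$ exists.

For $T$, consider any $r$ prescriptions of types (T1) and (T2). Let $I$ be the set of positions where $\mathbf x$ and $\mathbf y$ differ in one of those of type (T2), so that $|I|\le2dr$. Apply $G$ to the vector that takes its entries from $\mathbf x$ on $I$ and from $\mathbf y$ elsewhere. This meets the prescriptions of type (T2) directly, and those of type (T1) by (G1). Now use (BP2). ∎

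### 6.4 Sweeps

We first build sound maps that depend on a radius, as in the ball-growing roundings of [6]. They are stable only under perturbations that keep the support fixed. Section 6.5 removes this restriction.

**Definition 6.6** *A* sweep *$\phi$ of width $\sigma\in(0,1]$ is given by real* breakpoints *$\tau_a(p)$, for $a\in\mathcal L$ and $p\in\mathcal P$, such that:*

- *for each $t\in(\sigma/2,\sigma)$, the sets $\Lambda_t(p)=\{a:\tau_a(p)\ge t\}$ are nonempty and the map $\phi_t(p)=h(\Lambda_t(p))$ is sound;*
- *$|\tau_a(p)-\tau_a(q)|\le H|p-q|$ whenever $p$ and $q$ have the same support.*

A *pin* is a pair $(p,c)\in\mathcal P\times\mathcal L$. A set $\Pi$ of pins is *$\sigma$-sound* if $(c_1,\dots,c_k)\in R$ whenever $R$ is closed, $(q_1,\dots,q_k)$ fits $R$, and each $q_i$ is within $\sigma$ of a point pinned to $c_i$. By (BP1), it is enough to check this for $k\le r$.

**Lemma 6.7 (extension)** *Every $\sigma$-sound set of pins defines a sweep of width $\sigma$ such that $\phi_t(q)=c$ for all $t$ whenever $q$ is within $\sigma/2$ of a point pinned to $c$.*

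**Proof.** A *refutation* of $(p,a)$ of radius $\rho\ge0$ consists of a closed relation $R$, a tuple $(p,q_1,\dots,q_k)$ that fits it, and labels $c_1,\dots,c_k$ with $(a,c_1,\dots,c_k)\notin R$. Here $k\ge0$, and each $q_i$ must be within $\rho$ of a point pinned to $c_i$. Let $\tau_a(p)$ be the infimum of these radii, capped at $\sigma$. Then $a\in\Lambda_t(p)$ exactly when $(p,a)$ has no refutation of radius less than $t$.

By (BP1), a refutation of radius at most $\sigma$ has a violated projection to at most $r$ coordinates. This projection includes the first coordinate, since the pins are $\sigma$-sound. So we may assume $k<r$, and the moving lemma gives the Lipschitz condition.

Suppose $\Lambda_t(p)$ were empty. Glue together, along $p$, refutations of radius less than $t$ for all labels. If they use no pins, then $p$ fits the empty relation, which is impossible. Otherwise, projecting away the first coordinate contradicts $\sigma$-soundness.

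Now let $(p_1,\dots,p_k)$ fit a closed $R$, and put $Q=R\cap\prod_i\Lambda_t(p_i)$. Suppose some $a\in\Lambda_t(p_1)$ starts no tuple of $Q$. Glue to $R$ a refutation of radius less than $t$ for every $(p_i,b)$ with $i\ge2$ and $b\notin\Lambda_t(p_i)$. Then project away coordinates $2,\dots,k$. The result refutes $(p_1,a)$ with radius less than $t$, a contradiction. The same argument applies to every coordinate, so the projections of $Q$ are exactly the sets $\Lambda_t(p_i)$. Since $h$ preserves $R$, the map $\phi_t$ is sound.

Finally, let $q$ be within $\sigma/2$ of a point pinned to $c$. The pair $(q,q)$ fits equality, which refutes $(q,a)$ with radius $\sigma/2$ for every $a\ne c$. ∎

Put $K=2r+1$. Given a sweep $\phi$, a time $t$ and $0<s<1/K$, pin $p$ to $c$ if there is a set $B\subseteq\mathcal L$ such that

$$p(\mathcal L\setminus B)\le s,\quad\text{and}\quad\phi_t(q)=c\ \text{ for all $q$ supported in $B$ with }|q-p|\le Ks.\tag{8}$$

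**Lemma 6.8** *These pins are $s$-sound.*

**Proof.** Let $(q_1,\dots,q_k)$ fit a closed $R$, with $k\le r$. Let $q_i$ be within $s$ of a point $p_i$ that is pinned to $c_i$ by means of $B_i$. The tuples of $R$ outside $\prod_iB_i$ have price at most $2rs$. Restriction gives a tuple $(q_i')$ that fits $R$, with $q_i'$ supported in $B_i$ and $|q_i'-p_i|\le Ks$. Hence $(c_i)=(\phi_t(q_i'))\in R$. ∎

We write $\phi[t,s]$ for the sweep of width $s$ that extends these pins.

### 6.5 Constructive proof of the rounding theorem

Let $L=4H(K+1)dn$, and let $N$ be the least integer with $n^{-N}\le\delta_0$. Choose $u_1,\dots,u_{d+1}$ independently and uniformly among the multiples of $n^{-N}$ in $[0,1)$.

For a sweep $\phi$ of width $\sigma$ we define sound maps $\Psi_j\phi$ recursively. Put $\Psi_0\phi=\phi_{3\sigma/4}$.

For $j\ge1$, form an $n$-ary tree of half-open intervals, of depth $N$. The root has length $\sigma/4$ and starts at $\sigma/2+u_j\sigma/4$. The children of an interval are its $n$ equal parts, from left to right. An interval $I$ at level $k$ has length $\sigma_k=\sigma n^{-k}/4$. Put $s_k=\sigma_k/L$, and for $k\ge1$ define

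$$Y_I=\Psi_{j-1}\bigl(\phi[\text{midpoint of }I,\ s_k]\bigr).$$

At level $N$ let $X_I=Y_I$. For an interval with children $I_1,\dots,I_n$ let

$$X_I=T\bigl((Y_{I_1},\dots,Y_{I_n}),(X_{I_1},\dots,X_{I_n})\bigr).$$

Finally, $\Psi_j\phi$ is the map $X_I$ of the root.

We will take $\Psi=\Psi_{d+1}\phi$, where $\phi$ is the sweep of width 1 defined by the empty set of pins.

**Lemma 6.9** *If $\phi_t(q)=c$ for all $t$ and all $q$ within $\sigma/2$ of $p$, then $(\Psi_j\phi)(p)=c$ for all $j$.*

**Proof.** This is clear for $j=0$. For $j\ge1$, condition (8) with $B=\mathcal L$ pins $p$ to $c$ in every sweep $\phi[t,s_k]$. By lemma 6.7 and induction, $Y_I(p)=c$ for every $I$. Now apply (T1). ∎

**Lemma 6.10** *Let $k\ge1$. Suppose $p(\mathcal L\setminus B)\le s_k$ and $p(a)>Ks_k$ for all $a\in B$. If an interval $I$ at level $k$ contains no breakpoint of $p^B$, then $Y_I(p)=\phi_t(p^B)$, where $t$ is the midpoint of $I$.*

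**Proof.** Let $q$ be supported in $B$ and within $Ks_k$ of $p$. Its support is exactly $B$, and $|q-p^B|\le(K+1)s_k$. Its breakpoints therefore differ from those of $p^B$ by at most $H(K+1)s_k<\sigma_k/2$. So $\phi_t(q)=\phi_t(p^B)$, and (8) pins $p$ to this label. Apply lemmas 6.7 and 6.9. ∎

The next lemma is the main estimate. Fix $p,q$ and $\delta\ge\max(|p-q|,\delta_0)$. Call a label $a$ *small for width $\sigma$* if

$$\delta<p(a)\le\sigma/(2dn^2).$$

**Lemma 6.11** *Let $j\le d+1$, and let $\phi$ be a sweep of width $\sigma$ for which fewer than $j$ labels are small. Then $\Pr[(\Psi_j\phi)(p)\ne(\Psi_j\phi)(q)]=O(\delta/\sigma)$. The constant depends only on $g$ and $h$.*

**Proof.** We use induction on $j$. The case $j=0$ is vacuous.

Let $k^*\ge0$ be the largest integer with $s_{k^*+3}\ge2d\delta$. If there is none, then $\delta/\sigma=\Omega(1)$ and there is nothing to prove. We have $k^*+3\le N$ and $n^{-k^*}=O(\delta/\sigma)$.

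*Step 1: critical levels.* Call a level $k\le k^*$ *critical* if some label satisfies

$$s_{k+3}/(2d)<p(a)\le(K+1)s_{k+1}.$$

There are $O(1)$ critical levels. Such a label is small for width $\sigma$, by the choice of $k^*$ and $L$, and it is not small for width $s_{k+1}$. So the induction hypothesis applies to each interval $I$ at level $k+1$:

$$\Pr[Y_I(p)\ne Y_I(q)\mid u_j]=O(\delta/s_{k+1})=O(n^k\delta/\sigma).\tag{9}$$

*Step 2: the other levels.* For a non-critical level $k\le k^*$, let $B_k=\{a:p(a)>(K+1)s_{k+1}\}$. These sets are nested, so at most $d$ different ones occur. With $B=B_k$, the hypothesis of lemma 6.10 holds for both $p$ and $q$ at levels $k+1$, $k+2$ and $k+3$.

For each label $a$, call the closed interval between $\tau_a(p^B)$ and $\tau_a(q^B)$ a *gap* of $B$. Since $p(B),q(B)\ge1/2$, we have $|p^B-q^B|\le4\delta$. So each gap has length at most $4H\delta\le\sigma_{k+3}$. The gaps do not depend on $u_j$. Outside them, $\phi_t(p^B)$ and $\phi_t(q^B)$ have a common, locally constant value $\gamma(t)$.

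We record two consequences.

- **(a)** If an interval $I$ at level $k$, $k+1$ or $k+2$ misses the gaps, then $X_I(p)$ and $X_I(q)$ both equal the value of $\gamma$ on $I$. This follows from lemma 6.10 and (T1).
- **(b)** For an interval $I$ at level $k$ or $k+1$, we have $X_I=G(X_{I_1},\dots,X_{I_n})$ at both $p$ and $q$. Indeed, at most $2d$ children meet a gap, and on the others $X$ and $Y$ agree. So (T2) applies.

*Step 3: a path of disagreement.* Call $I$ *bad* if $X_I(p)\ne X_I(q)$. Suppose the root is bad. Descend through bad children, stopping at level $k^*$ or when there is no bad child. By (b), the path ends either at level $k^*$, or at a critical level in an interval that has a child $I'$ with $Y_{I'}(p)\ne Y_{I'}(q)$.

The *address* of a path is its sequence of child indices. We claim that, for each final level, the address belongs to a set of size $O(1)$ that does not depend on the random choices.

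By (a), the interval of the path at a non-critical level $k$ meets a gap of $B_k$. For each set $B$ occurring on the path, choose a gap $J_B$ that is met at the deepest such level with $B_k=B$. All earlier intervals of the path meet $J_B$ as well. There are at most $d^d$ ways to choose these gaps, and we fix one.

Call a non-critical level $k$ *plain* if any two gaps of $B_k$ are at distance at most $\sigma_{k+2}$ or more than $\sigma_k$. All but $O(1)$ levels are plain. It suffices to show that at a plain level the next index is determined.

Let $I$ be the interval of the path at a plain level $k$, and put $B=B_k$. Let $J$ be the convex hull of the gaps within distance $\sigma_{k+2}$ of $J_B$. It contains every gap that meets $I$, and its length is at most $2\sigma_{k+2}+3\sigma_{k+3}\le3\sigma_{k+2}$.

Let $a$ and $b$ be the values of $\gamma$ immediately to the left and right of $J$. If one side lies outside the time range, use a fixed label there. The labels $a,b$ do not depend on $u_j$. Within $I$, the function $\gamma$ equals $a$ to the left of $J$ and $b$ to its right.

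Suppose $J$ meets two children of $I$. Then it contains their common endpoint, so it meets at most four children of each. By (a), (b) and (G1), these two children have values $a$ and $b$ respectively, at both $p$ and $q$. Then no child of $I$ is bad, which contradicts (b).

So $J$ meets just one child, say the $i$-th. At both $p$ and $q$, the values of the children have the form $(a,\dots,a,w,b,\dots,b)$ with $w$ in position $i$. Since $I$ is bad, (b) and (G2) force $i=\theta(a,b)$, and the path continues in that child. This proves the claim.

*Step 4: summing the probabilities.* Fix a final level $k$ and one of its $O(1)$ addresses. Let $k'\le k$ be the last non-critical level, so that $k-k'=O(1)$. The interval at level $k'$ with this address must meet one of the $d$ gaps of $B_{k'}$. This event depends only on $u_j$ and has probability $O(n^{-k})$. If there is no such $k'$, then $k=O(1)$ and the same bound is trivial.

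The final level $k^*$ therefore contributes $O(n^{-k^*})=O(\delta/\sigma)$. By (9), each of the $O(1)$ critical levels contributes $O(n^{-k})\cdot O(n^k\delta/\sigma)=O(\delta/\sigma)$. ∎

Lemma 6.11 with $j=d+1$ and $\sigma=1$ gives the probability bound of theorem 5.3.

It remains to evaluate $\Psi(p)$. At an interval, first compute the values $Y$ of its children. If they agree, return their common value, by (T1). Otherwise recurse into the children.

At all but $O(1)$ levels $k$, no label has $s_{k+1}/d<p(a)\le Ks_{k+1}$. At such a level, lemma 6.10 shows that we recurse only from intervals containing one of $d$ breakpoints. So we visit $O(1)$ intervals per level, and one evaluation of $\Psi_j$ makes $O(N)$ evaluations of $\Psi_{j-1}$. In total there are $O(N^{d+1})$ evaluations of $\Psi_0$.

Each of these evaluates a sweep obtained by $d+1$ applications of $\phi\mapsto\phi[t,s]$. Refutations need only the finitely many relations of arity at most $r$, and fitting a relation is a linear feasibility condition. So the value is defined by a fixed first-order formula over $(\mathbb R,+,<,0,1)$, whose free variables are $p$, the times and the widths. By quantifier elimination, it is decided by a fixed number of linear inequalities. The times and widths have $O(N)$ bits. This completes the proof of theorem 5.3. ∎

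### 6.6 Hardness

Let $\mathcal R$ consist of the zero sets of $\mathcal V$ and all unary relations. It contains equality, and every operation that preserves it is conservative. A constant-factor algorithm for energies over $\mathcal V$ gives one for (2) with relations from $\mathcal R$. We use three known results about this problem.

1. If $\mathcal R$ contains equality and all singletons, and no near-unanimity operation preserves it, then there is no constant-factor algorithm unless P = NP [10, Theorem 7].
2. If for some arity no symmetric operation preserves $\mathcal R$, then some unsatisfiable instance has value zero in the standard linear program ([23]; see [10, Theorem 3]).
3. If $\mathcal R$ contains equality and that program has an unbounded gap, then every constant factor is NP-hard under the Unique Games Conjecture ([13]; see [10, Theorem 1]).

Theorem 4.3 now follows from one more lemma.

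**Lemma 6.12** *If a finite set of relations is preserved by conservative symmetric operations of all arities, then it is preserved by a choice function.*

**Proof.** The binary operation $\circ$ defines a tournament. For $a\ne b$, put $A(a,b)=1$ if $a\circ b=a$ and $A(a,b)=-1$ otherwise. Put $A(a,a)=0$. Every nonempty $B\subseteq\mathcal L$ carries a unique probability distribution $\lambda_B$ with $(A\lambda_B)(a)\le0$ for all $a\in B$ [15, 24]. Being the unique solution of a rational linear system, it is rational.

Let $R$ be one of the relations, and let $B_1,\dots,B_k$ be the projections of a nonempty subset of $R$. Put $R'=R\cap\prod_iB_i$, which is preserved by $\circ$.

Let $\mu_0$ be uniform on $R'$, and fix $\eta\in(0,1/2]$. Let $\mu_{t+1}$ be $(1-\eta)\mu_t$ plus $\eta$ times the law of $s\circ s'$, where $s,s'$ are independent samples from $\mu_t$. The $i$-th marginal $p_t$ satisfies

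$$p_{t+1}(a)=p_t(a)\bigl(1+\eta(Ap_t)(a)\bigr).$$

For $a\in B_i$ we have $p_0(a)\ge1/|R'|$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\frac1t\sum_{t'<t}(Ap_{t'})(a)\le\eta+\frac{\log|R'|}{\eta t}.$$

Average $\mu_0,\dots,\mu_{t-1}$, and pass to a convergent subsequence with $\eta\to0$ and $\eta t\to\infty$. By uniqueness, the limit is a distribution on $R'$ with marginals $\lambda_{B_i}$. Hence there is also a rational distribution on $R'$ with these marginals.

Let $n$ be a common denominator of the finitely many distributions involved. Define $h(B)$ by applying the symmetric operation of arity $n$ to the multiset with $n\lambda_B(a)$ copies of each label $a$. Then $h(B)\in B$. Applying the same operation to the corresponding multiset of tuples shows that $(h(B_1),\dots,h(B_k))\in R$. ∎

## Appendix: Summary of the algorithm

1. Replace the priors by their zero sets. Use arc consistency to detect a labeling of cost zero, or else to reduce the weights to polynomially bounded integers.
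2. Build the graph of facts and rules. For $F=1,2,4,\dots$, decrease $\Phi$ along cycles, until a run ends with the certificate of theorem 2.1.
3. Read off the lengths $\ell_e$, compute the shortest derivations, and set $p_v(B)=\min(1,4\pi(v,B))$.
4. Draw $u_1,\dots,u_{d+1}$ and give variable $v$ the label $\Psi(p_v)$. Repeat this step $O(\log m)$ times and return the best labeling.
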